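# Standardized Projection Pursuit with Finitely Many Fixed Directions: The Worst-Case Masking Factor Is About 2d/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection outlyingness is robust and affine invariant, but it involves every direction in $\mathbb R^d$. One can keep affine invariance by standardizing the data and then using a fixed finite set $\Delta$ of directions. We determine how well the largest absolute scaled deviation over $\Delta$ can approximate the projection outlyingness of remote points. Let $d\ge2$, let $\Delta$ contain $d+1$ directions in general position, and choose the best standardization for each distribution. Over distributions whose projected MADs are positive and continuous, the worst-case ratio of the two outlyingness functions does not depend on $\Delta$. It lies between $\lfloor(2d+1)/3\rfloor$ and $(2d+1)/3$, so it is known exactly when $d\equiv1\pmod 3$. Two standardizations used together bring it below $\sqrt{2d}$. The upper bound rests on a sharp version of Auerbach's lemma with one extra vector. The lower bound holds already for mixtures of centered normal distributions and for large samples from them.

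*AMS 2000 Subject Classification:* Primary 62H99. Secondary 62G35, 52A21

*Key words and phrases:* Outlier detection; Projection pursuit; Affine invariance; Masking; Minimax; Auerbach's lemma

# 1 Introduction

Multivariate outlier detection depends on the choice of an outlyingness function. A leading choice is the projection outlyingness of Stahel (1981) and Donoho (1982), studied in detail by Zuo (2003). It is affine invariant and highly robust, but it requires a supremum over all projections.

Pan, Fung, and Fang (2000) economize by using a fixed finite set $\Delta$ of directions, which sacrifices affine invariance. Mazumder and Serfling (2011) restore invariance by first multiplying the data by a data-dependent matrix $D$, a *strong invariant coordinate system* (SICS) functional in the sense of Serfling (2010). They suggest about $4d$ well-spread directions. One could try to improve this scheme by adding directions or by choosing $D$ better. Here we determine how far the two together can go in the worst case.

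Let $X$ have distribution $F$ on $\mathbb R^d$, $d\ge2$. For $w\ne0$, let $\nu(w)$ and $\zeta(w)$ be the median and the median absolute deviation (MAD) of $w'X$, taking midpoints when medians are not unique. Call $F$ *regular* if $\zeta$ is positive and continuous on $\mathbb R^d\setminus\{0\}$. This covers distributions with an everywhere positive density, and data sets with at most half of their points on any hyperplane. For a finite set $W$ of nonzero vectors, put

$$g(x,w)=\frac{w'x-\nu(w)}{\zeta(w)},\qquad O_P(x)=\sup_{w\neq0}|g(x,w)|,\qquad O_W(x)=\max_{w\in W}|g(x,w)|.$$

Clearly $O_W\le O_P$. We measure how much $O_W$ can understate the outlyingness of remote points by the *masking factor*

$$\rho(F,W)=\limsup_{\|x\|\to\infty}\frac{O_P(x)}{O_W(x)} .$$

Projecting $DX$ on $u$ is the same as projecting $X$ on $D'u$. The best guarantee available from $\Delta$ and $r$ standardizations is therefore

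$$R_r(\Delta)=\sup_{F\text{ regular}}\ \inf_{D_1,\dots,D_r}\ \rho(F,\,D_1'\Delta\cup\dots\cup D_r'\Delta),$$

where the $D_j$ range over nonsingular matrices. The scheme described above has $r=1$.

Call $d+1$ vectors a *frame* if any $d$ of them are linearly independent. Our main result is that $R_1(\Delta)$ has the same value for every finite $\Delta$ containing a frame, and that

$$\Big\lfloor\frac{2d+1}{3}\Big\rfloor\le R_1(\Delta)\le\frac{2d+1}{3},\qquad\text{whereas}\qquad R_2(\Delta)<\sqrt{2d}. \tag{1}$$

The lower bound holds whatever computational effort is spent on $D$. The upper bounds are existence statements, and we do not claim that the best $D$ is easy to compute.

In Section 2 we relate the masking factor to a problem of selecting vectors from a compact set. Section 3 treats that problem for $d+1$ vectors. In Section 4 we show that each standardization is worth exactly $d+1$ freely selected directions, which gives (1). Section 5 gives a quantitative example for $d\equiv1\pmod3$, $d\ge73$. For those $d$ it extends the lower bound from the maximum to any fixed continuous function of the absolute scaled deviations. The functions MDP and RTRP of Mazumder and Serfling (2011) are not of this form, and Section 6 explains why they fall outside our bounds.

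The closest statistical work is that of Nagy, Dyckerhoff, and Mozharovskyi (2020), who give rates for approximating projection depth by random directions at a fixed distribution. Liu and Zuo (2014) compute the sample version exactly from finitely many data-dependent directions. Neither paper optimizes over standardizations. The linear order in (1) cannot be seen at elliptical models, where $d$ orthogonal directions after whitening already give $\rho=\sqrt d$.

On the geometric side, Auerbach's lemma selects $d$ vectors with factor $d$ (Novak, 1988), and a factor of order $\sqrt d$ is possible with $2d$ vectors (Krieg *et al.*, 2026). For $d+1$ vectors, the best earlier bound we know is $\sqrt{d(d+1)/2}$, from determinant maximization (Madan *et al.*, 2019; Bhaskara, Mahabadi, and Vakilian, 2023). The constant $(2d+1)/3$ and its extremal configuration are due to Bukh and Cox (2020), in their study of nearly orthogonal vectors. Their bound amounts to selection from a set of exactly $d+2$ vectors. We prove it for arbitrary compact sets, by a different method.

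# 2 Reduction to a Selection Problem

For compact $V\subset\mathbb R^d$, write $\|x\|_V=\max_{v\in V}|v'x|$. If $V$ spans $\mathbb R^d$ and $S\subset V$ is finite, put

$$\rho(V,S)=\sup_{x\ne0}\frac{\|x\|_V}{\|x\|_S},$$

which is infinite unless $S$ spans. For $N\ge d$, define

$$L(d,N)=\sup_V\ \inf_{S\subset V,\ |S|\le N}\rho(V,S),$$

the supremum being over compact spanning sets. Finite sets give the same supremum, because for each $\delta>0$ some finite $V_0\subset V$ has $\|\cdot\|_V\le(1+\delta)\|\cdot\|_{V_0}$.

For regular $F$, put $w^*=w/\zeta(w)$ and $W^*=\{w^*:w\in W\}$. The set $V_F=\{w^*:w\ne0\}$ is compact and spans $\mathbb R^d$.

**Lemma 1** *For regular $F$ we have $\rho(F,W)=\rho(V_F,W^*)$. If this number $\rho$ is finite, then for all $x,x_0\in\mathbb R^d$,*

$$O_P(x)\le\rho\,O_W(x)+(\rho+1)\,O_P(x_0).$$

PROOF OF LEMMA 1. We have $g(x,w)=w^{*\prime}(x-x_0)+g(x_0,w)$. Hence $O_P(x)$ and $O_W(x)$ differ from $\|x-x_0\|_{V_F}$ and $\|x-x_0\|_{W^*}$, respectively, by at most $O_P(x_0)$. This is finite because $\nu$ and $1/\zeta$ are bounded on the unit sphere. Both assertions follow. $\square$

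If $F$ is symmetric about $x_0$, then $O_P(x_0)=0$, and $\rho$ is the supremum of $O_P/O_W$ over all $x\ne x_0$.

We use one known estimate. Suppose $V$ is finite and $v_1,\dots,v_N\in V$, with repetitions allowed, maximize the determinant of $M=\sum v_iv_i'$. Then $v'M^{-1}v\le d/(N-d+1)$ for all $v\in V$ (Bhaskara, Mahabadi, and Vakilian, 2023, Lemma 3.4). Since $(v'x)^2\le (v'M^{-1}v)(x'Mx)$, this gives

$$L(d,N)\le\sqrt{\frac{Nd}{N-d+1}}. \tag{2}$$

# 3 Selecting $d+1$ Directions

**Theorem 2** *For every $d\ge2$,*

$$\Big\lfloor\frac{2d+1}{3}\Big\rfloor\le L(d,d+1)\le\frac{2d+1}{3}.$$

By the Cauchy–Binet formula, the criterion behind (2) is the Euclidean norm of the vector of $d\times d$ minors of the selected vectors. We replace it by the weak $\ell_3$ norm

$$\|f\|_*=\max_{J\neq\emptyset}\ |J|^{-2/3}\sum_{i\in J}|f_i| .$$

This norm is unchanged by permuting entries, changing their signs, or appending zeros. The following lemma is the reason for choosing it.

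**Lemma 3** *Let $B$ be an antisymmetric $m\times m$ matrix whose rows all have $\|\cdot\|_*\le1$. Then $\|B\xi\|_*\le 2m/3$ for every $\xi\in[-1,1]^m$.*

PROOF OF LEMMA 3. By convexity we may take $\xi\in\{-1,1\}^m$. After replacing $B_{ij}$ by $\xi_i\xi_jB_{ij}$, we may take $\xi=(1,\dots,1)'$. The entries $b_i$ of $B\xi$ are then the row sums of $B$.

Let $I$ be a set of $a$ indices. The entries of $B$ indexed by $I\times I$ cancel, so

$$\Big|\sum_{i\in I}b_i\Big|=\Big|\sum_{i\in I}\sum_{j\notin I}B_{ij}\Big|\le a(m-a)^{2/3}\le\Big(\frac4{27}\Big)^{1/3}m\,a^{2/3}.$$

The last step uses $a(m-a)^2\le4m^3/27$.

Now split any index set $J$ into $J_+$ and $J_-$ according to the sign of $b_i$. By the last display and concavity,

$$\sum_{i\in J}|b_i|\le\Big(\frac4{27}\Big)^{1/3}m\,\big(|J_+|^{2/3}+|J_-|^{2/3}\big)\le\Big(\frac8{27}\Big)^{1/3}m\,|J|^{2/3}=\frac{2m}3|J|^{2/3}.\qquad\square$$

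PROOF OF THEOREM 2. Put $m=d+2$.

*Upper bound.* Let $V$ be compact and spanning. Choose $(v_1,\dots,v_{d+1})\in V^{d+1}$ to maximize the $\|\cdot\|_*$ norm of its vector of $d+1$ minors of order $d$. The maximum $\mu$ is positive.

Let $v_m$ be any element of $V$. Define an antisymmetric $m\times m$ matrix $B$ by

$$B_{ij}=(-1)^{i+j}\det(v_l:l\ne i,j),\qquad i<j.$$

Apart from signs and its diagonal zero, row $i$ lists the minors of the tuple with $v_i$ omitted. Thus every row has norm at most $\mu$, and row $m$ has norm exactly $\mu$. By Cramer's rule, $\sum_jB_{ij}v_j=0$ for every $i$.

Suppose that $|v_i'x|\le1$ for $i\le d+1$. Changing the sign of $x$ if necessary, assume that $\lambda=v_m'x\ge0$. The vector $y=(v_1'x,\dots,v_m'x)'$ satisfies $By=0$. Write

$$y=(\lambda+1)e_m+\xi,\qquad \xi=(v_1'x,\dots,v_{d+1}'x,-1)'\in[-1,1]^m .$$

Then $(\lambda+1)Be_m=-B\xi$. Antisymmetry gives $\|Be_m\|_*=\mu$, so Lemma 3 yields $(\lambda+1)\mu\le2m\mu/3$. Hence $\lambda\le(2d+1)/3$. Since $v_m\in V$ was arbitrary, the upper bound follows.

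*Lower bound.* Split $\{1,\dots,m\}$ into three groups whose sizes $n_1\le n_2\le n_3$ differ by at most one. Let $E\subset\mathbb R^m$ consist of the vectors whose three group sums are equal. It has dimension $d$, and we identify it isometrically with $\mathbb R^d$. Let $V$ consist of the orthogonal projections $f_i$ of the coordinate vectors $e_i$ onto $E$. Then $f_i'y=y_i$ for $y\in E$.

Any selection of at most $d+1$ indices omits some index $j$. Let $a$ be the size of its group, and let $b$ be the smaller of the other two sizes. Define $y$ as follows. In each of the other two groups, set $b$ entries equal to $1$ and the rest equal to $0$. In the group of $j$, set $y_j=a+b-1$ and the remaining entries equal to $-1$.

All three group sums equal $b$, so $y\in E$. Moreover $|y_i|\le1$ for $i\ne j$, while

$$y_j\ge n_1+n_2-1=\lfloor 2m/3\rfloor-1=\lfloor(2d+1)/3\rfloor.\qquad\square$$

# 4 Each Standardization Is Worth $d+1$ Directions

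Write $\angle(w,v)\in[0,\pi/2]$ for the angle between the lines spanned by $w$ and $v$. We say that $W$ *$\theta$-hits* $v$ if $\angle(w,v)<\theta$ for some $w\in W$. Throughout, $\Delta$ is a finite set of unit vectors.

## 4.1 How many directions a matrix can aim

Any frame can be carried to any other by a nonsingular matrix, up to nonzero scalar multiples of the individual vectors. For $d+2$ vectors a classical cross-ratio is an obstruction, and it survives approximation.

**Lemma 4** *Let $m\ge d+2$. For Lebesgue almost every $(v_1,\dots,v_m)\in(\mathbb R^d)^m$ there is $\theta>0$ such that, for every nonsingular $D$, the set $D'\Delta$ $\theta$-hits at most $d+1$ of the $v_i$.*

PROOF OF LEMMA 4. It suffices to treat $m=d+2$. Call a $(d+2)$-tuple *generic* if any $d$ of its members are linearly independent. For such a tuple write $w_{d+1}=\sum_{i\le d}\alpha_iw_i$ and $w_{d+2}=\sum_{i\le d}\beta_iw_i$. All coefficients are nonzero. Put

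$$\chi(w_1,\dots,w_{d+2})=\frac{\alpha_1\beta_2}{\alpha_2\beta_1}.$$

This is a nonconstant rational function, continuous on generic tuples. It is unchanged by a common nonsingular linear map and by rescaling individual vectors.

Generic tuples from $\Delta$ give a finite set of values of $\chi$. Almost every $(v_1,\dots,v_{d+2})$ is generic and has a value outside that set. For small $\theta$, the same holds for every tuple with $\angle(w_i,v_i)<\theta$ for all $i$. Such a tuple cannot have the form $(D'u_1,\dots,D'u_{d+2})$ with all $u_i\in\Delta$. $\square$

## 4.2 Normal mixtures with prescribed narrow directions

Next we construct distributions for which only the directions close to prescribed lines are informative. Let

$$X=Z_0+T\,\Pi Z_1, \tag{3}$$

where $T>0$, the vectors $Z_0$ and $Z_1$ are standard normal in $\mathbb R^d$, and $\Pi$ is a random orthogonal projection with finitely many values. The three random objects are independent. The distribution $F$ of $X$ is a finite mixture of centered nonsingular normal distributions, so it is regular and symmetric.

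Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $h=2\Phi-1$. Take unit vectors $z_1,\dots,z_m$ and numbers $p_i\in(1/2,1)$. Define $t_i$ by $p_ih(t_i)=1/2$, and put $v_i=z_i/t_i$. For positive $\theta,\gamma,\beta$, consider the following assumptions, in which $u$ denotes a unit vector.

- **(A1)** $\Pr(\Pi z_i=0)\ge p_i$ for each $i$.
- **(A2)** $\Pr(\|\Pi u\|<\gamma)\le p_i$ whenever $\angle(u,z_i)<\theta$.
- **(A3)** $\Pr(\|\Pi u\|<\gamma)\le\frac12-\beta$ whenever $\angle(u,z_i)\ge\theta$ for all $i$.

**Lemma 5** *Assume (A1)–(A3). Suppose that $\kappa=1/\{T\gamma\,\phi(\max_it_i)\}$ is at most $1/2$, and put*

$$\varepsilon=\max\{3(\theta+\kappa),\ 1/(\beta T\gamma)\}.$$

*(a) We have $\zeta(v_i)\le1$ for each $i$.*

*(b) For each $w\ne0$, either $\|w^*\|\le\varepsilon$, or $w^*$ is within distance $\varepsilon$ of the segment $[-v_i,v_i]$ for some $i$ with $\angle(w,v_i)<\theta$.*

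PROOF OF LEMMA 5. Given $\Pi$, the variable $u'X$ is centered normal with variance $1+T^2\|\Pi u\|^2$. Since $h(t)\le t$ for $t\ge0$,

$$\Pr(\Pi u=0)\,h(t)\ \le\ \Pr(|u'X|\le t)\ \le\ \Pr(\|\Pi u\|<\gamma)\,h(t)+\frac t{T\gamma}.$$

The middle term is strictly increasing in $t$ and equals $1/2$ at $t=\zeta(u)$.

By (A1) and the left inequality, $\zeta(z_i)\le t_i$, which is (a). In the case of (A3), the right inequality gives $\zeta(u)\ge\beta T\gamma$, so $\|u^*\|\le\varepsilon$.

In the case of (A2), take $t=(1-\kappa)t_i$. The right side is at most

$$\tfrac12-2p_i\kappa t_i\phi(t_i)+t_i/(T\gamma)\le\tfrac12 .$$

Thus $1/\zeta(u)\le(1+2\kappa)/t_i\le 2/t_i$. Choose the sign of $u$ so that $\|u-z_i\|\le\theta$. Then $u^*$ is within $2\theta/t_i$ of $z_i/\zeta(u)$, which in turn is within $2\kappa/t_i$ of $[-v_i,v_i]$. Since $t_i>\Phi^{-1}(3/4)>2/3$, part (b) follows. $\square$

For such $F$ we have $g(x,w)=w^{*\prime}x$. If $I$ is a nonempty set containing the indices of all $v_i$ that are $\theta$-hit by $W$, Lemma 5 therefore gives

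$$\max_i|v_i'x|\le O_P(x)\le\max_i|v_i'x|+\varepsilon\|x\|,\qquad O_W(x)\le\max_{i\in I}|v_i'x|+\varepsilon\|x\|. \tag{4}$$

## 4.3 The minimax masking factor

**Theorem 6** *Let $d\ge2$ and $r\ge1$. Every finite $\Delta$ satisfies*

$$R_r(\Delta)\ge L(d,r(d+1)),$$

*with equality if $\Delta$ contains a frame. Both statements remain true if the supremum defining $R_r(\Delta)$ is restricted to mixtures (3), or to data sets in general position with unrestricted sample size.*

PROOF OF THEOREM 6. Put $N=r(d+1)$.

*Upper bound.* Let $F$ be regular and $\delta>0$. Choose $S\subset V_F$ with $|S|\le N$ and $\rho(V_F,S)<L(d,N)+\delta$. Repeating elements if necessary, arrange $S$ in $r$ lists of length $d+1$.

The map $w\mapsto w^*$ is continuous, and $\rho(V_F,\cdot)$ is continuous at spanning tuples. We can therefore perturb each list within $V_F$ into a frame while keeping the strict inequality. Choose $D_j'$ to carry a frame in $\Delta$ onto the $j$th list, up to scalar multiples. By Lemma 1, the resulting masking factor is less than $L(d,N)+\delta$.

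*Lower bound.* Since $R_r(\Delta)\ge1$, it suffices to show $R_r(\Delta)\ge\lambda$ whenever $1\le\lambda<L(d,N)$. By the definition of $L(d,N)$, there are vectors $v_1,\dots,v_m$, with $m>N$, such that every set $I$ of $N$ indices has a point $x_I$ satisfying

$$\max_i|v_i'x_I|>\lambda\max_{i\in I}|v_i'x_I|. \tag{5}$$

These finitely many inequalities survive small perturbations and common rescaling of the $v_i$. We may thus assume that the $v_i$ are pairwise linearly independent and satisfy the conclusion of Lemma 4.

Put $\beta=1/(8m)$ and $t_i=1/\|v_i\|$. After shrinking all the $v_i$, we may also assume that $p_i=1/\{2h(t_i)\}$ is at most $\frac12+\beta$. Define $\Pi$ as follows.

- With probability $\frac12-\beta$, it is zero.
- With probability $p_i-\frac12+\beta\le2\beta$, it is the projection onto $v_i^\perp$, for $1\le i\le m$.
- With the remaining probability, it is the identity.

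Take $\theta$ small enough for Lemma 4 and less than half of every angle $\angle(v_i,v_j)$, $i\ne j$. Put $\gamma=\sin\theta$. The projection of a unit vector $u$ onto $v_i^\perp$ has length $\sin\angle(u,v_i)$, so (A1)–(A3) hold.

By taking first $\theta$ small and then $T$ large, we make $\varepsilon$ so small that (5) remains true with $\lambda\varepsilon\|x_I\|$ added on the right. For any $D_1,\dots,D_r$, the set $W=\bigcup_jD_j'\Delta$ $\theta$-hits at most $N$ of the $v_i$. Let $I$ be a set of $N$ indices containing those that are hit. By (4), $O_P(x_I)>\lambda O_W(x_I)$. Both functions are homogeneous, so $\rho(F,W)>\lambda$.

*Data sets.* Let $F_n$ be the empirical distribution of a sample from this $F$. Almost surely the sample is in general position. Since $F$ has a positive density, the Glivenko–Cantelli theorem for halfspaces implies that, almost surely, the projected sample medians and MADs converge uniformly over the unit sphere. By Lemma 1, it follows that $\rho(F_n,W)\ge(1-o(1))\rho(F,W)$ simultaneously for all $W$. $\square$

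**Corollary 7** *If $\Delta$ is finite and contains a frame, then $R_1(\Delta)=L(d,d+1)$ and (1) holds. In particular, $R_1(\Delta)=(2d+1)/3$ when $d\equiv1\pmod3$.*

PROOF OF COROLLARY 7. For $r=1$, combine Theorems 2 and 6. For $r=2$, inequality (2) gives $L(d,2d+2)^2\le2d(d+1)/(d+3)<2d$. $\square$

**Remark 8** Requiring $D$ to be a sample SICS functional costs nothing on data sets where one such functional $D_0$ is defined. The defining property is $D_0(A\mathbb X+b)=kD_0(\mathbb X)A^{-1}$ for a nonzero scalar $k$. Affine maps of $\mathbb X$ therefore change $D_0(\mathbb X)\mathbb X$ only by a translation and a scalar factor, and neither affects masking factors. For each such class of standardized data sets, choose one nearly optimal matrix $M$. Then $D=MD_0$ is a nearly optimal SICS functional.

# 5 An Example with Polynomially Bounded Scales

The proof of Theorem 6 gives no bound on $T$. It also uses concentration probabilities very close to $1/2$, the breakdown point of the MAD. The next example has neither drawback. It also produces an outlier and an ordinary point whose absolute scaled deviations nearly coincide.

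**Theorem 9** *Let $d\equiv1\pmod 3$ and $d\ge73$. Let $\Delta$ have $s$ elements, and let $0<\delta<1$. There is a mixture (3), with $T\le Cs^2d^4/\delta^2$ for an absolute constant $C$, that has the following property. For every nonsingular $D$ there are points $x$ and $\tilde x$ with*

$$O_P(x)\ge\frac{2d+1}3-\delta,\qquad O_P(\tilde x)\le1+\delta,\qquad \max_{u\in\Delta}\Big|\,|g(x,D'u)|-|g(\tilde x,D'u)|\,\Big|\le\delta .$$

*The mixture satisfies (A1)–(A3) with all $p_i\ge0.6$ and $\beta=0.06$.*

PROOF OF THEOREM 9. Write $m=d+2=3q$, so that $q\ge25$. With a small absolute constant $c>0$, put

$$\tau=\frac{c\delta}m,\qquad\theta=\frac{c\tau}{ms^2},\qquad\gamma=\frac\theta{12\sqrt m},\qquad T=\frac m{c\delta\gamma}.$$

This $T$ obeys the stated bound. The constants in $O(\cdot)$ below are absolute and do not depend on $c$.

Split $\{1,\dots,m\}$ into groups $G_1,G_2,G_3$ of size $q$, and mark one index in each. Let $\omega\in[0,\tau]^m$ vanish at the marked indices. For $i\in G_l$, let $a_i\in\mathbb R^2$ be the unit vector at angle $2\pi l/3+\omega_i$.

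Let $A$ be the matrix with rows $a_i'$, and let $E=\{y\in\mathbb R^m:A'y=0\}$. We identify $E$ isometrically with $\mathbb R^d$. Let $P$ be the orthogonal projection onto $E$, and put $f_i=Pe_i$. Since $A'A=(m/2)(I_2+O(\tau))$, we have $\|f_i\|^2=1-2/m+O(\tau/m)$.

*Step 1: for some $\omega$, no set $D'\Delta$ $\theta$-hits every $f_i$.* Say that $(u_1,\dots,u_m)\in\Delta^m$ *exposes* $\omega$ if, for some nonsingular $D$, we have $\angle(D'u_i,f_i)<\theta$ for all $i$. In that case let $w_i$ be the projection of $f_i$ onto the line of $D'u_i$. It is nonzero, and $\|w_i-f_i\|\le\theta$.

The matrix $Q$ with columns $w_i$ satisfies $\|Q-P\|\le\sqrt m\,\theta\le1/2$ in operator norm. Its restriction $Q_E:E\to E$ thus has an inverse of norm at most $2$. Since $PA=0$ and $\|A\|\le\sqrt m$, the matrix

$$\hat A=A-Q_E^{-1}QA$$

satisfies $Q\hat A=0$ and $\|\hat A-A\|\le2m\theta$. It has rank two, because $(I_m-P)\hat A=A$. Its columns are therefore a basis of the linear relations among the $w_i$.

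Rescaling the rows of $\hat A$ gives a basis of the relations among the $u_i$. Hence the $m$ lines in $\mathbb R^2$ spanned by these rows are determined by $(u_1,\dots,u_m)$, up to one common projective transformation.

Suppose the same tuple exposes both $\omega$ and $\tilde\omega$. Then a single projective transformation carries, for every $i$, a line within $O(m\theta)$ of $a_i(\omega)$ to a line within $O(m\theta)$ of $a_i(\tilde\omega)$. At the marked indices, $a_i(\omega)=a_i(\tilde\omega)$ span three fixed distinct lines. A transformation of the projective line depends smoothly on three distinct points and their images. So this one moves every line by $O(m\theta)$, and $\max_i|\omega_i-\tilde\omega_i|=O(m\theta)$.

The exposed $\omega$ are thus covered by $s^m$ cubes of side $O(c\tau/s^2)$ in $\mathbb R^{m-3}$. As $2(m-3)\ge m$, their total volume is less than $\tau^{m-3}$ for small $c$. We fix an $\omega$ that is not exposed.

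*Step 2: the mixture.* Put $k=\lfloor2q/5\rfloor\ge10$ and $p=1-k/q\in[0.6,0.64]$. Form a random set $K$ by choosing $k$ indices uniformly from each group, independently across groups. The probability that $K$ avoids $j$ given indices is at most $p^j$.

Let $\Pi$ project $E$ onto $\{y\in E:y_i=0\text{ for }i\notin K\}$. Thus $\Pi u$ is the residual vector in the least squares regression of $(u_i)_{i\in K}$ on $(a_i)_{i\in K}$, where $u_i$ now denotes a coordinate of $u\in E$. Take $z_i=f_i/\|f_i\|$ and $p_i=p$.

If $i\notin K$, then $\Pi f_i=0$, which gives (A1). If $i\in K$, then

$$\|\Pi f_i\|^2=1-a_i'\Big(\sum_{j\in K}a_ja_j'\Big)^{-1}a_i\ge1-\frac1k .$$

In this case $\|\Pi u\|\ge0.9-\theta\ge\gamma$ for every unit $u$ with $\angle(u,z_i)<\theta$. This gives (A2).

For (A3), let the unit vector $u\in E$ make an angle of at least $\theta$ with every $f_i$. Say that $K$ *fits* if $\|\Pi u\|<\gamma$. Then some $\lambda_K\in\mathbb R^2$ has $|u_i-a_i'\lambda_K|<\gamma$ for all $i\in K$. If no set fits, there is nothing to prove. Otherwise fix a fitting set $K_0$, with coefficient vector $\lambda_0$, and put

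$$\Gamma=\{i:|u_i-a_i'\lambda_0|\ge6\gamma\}.$$

We claim that $|\Gamma|\ge2$. If not, $u-A\lambda_0$ is within $6\gamma\sqrt m=\theta/2$ of a multiple of some $e_i$. Applying $P$ puts $u$ within $\theta/2<\sin\theta$ of the line of $f_i$, a contradiction.

Now suppose that $K$ fits and meets both $K_0\cap G_1$ and $K_0\cap G_2$. Then $|a_i'(\lambda_K-\lambda_0)|<2\gamma$ for two vectors $a_i$ at an angle of $2\pi/3+O(\tau)$. This forces $\|\lambda_K-\lambda_0\|\le5\gamma$, so $K$ avoids $\Gamma$. Consequently

$$\Pr(K\text{ fits})\le p^2+2p^k<0.44,$$

which is (A3) with $\beta=0.06$. All the $t_i$ equal one number $t_0\in(1,2)$. Lemma 5 applies, with $\varepsilon=O(\theta+1/(T\gamma))=O(c\delta/m)$.

*Step 3: the two points.* Given $D$, Step 1 supplies an index $j$ such that $D'\Delta$ does not $\theta$-hit $f_j$. Define $y$ by $y_j=2q-1$, by $y_i=-1$ on the rest of the group of $j$, and by $y_i=1$ on the other two groups. Let $\tilde y\in\{-1,1\}^m$ have three equal group sums. Then $|y_i|=|\tilde y_i|=1$ for $i\ne j$.

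Each of these vectors has equal group sums and $\ell_1$ norm at most $2m$. The three unperturbed vectors $a_i$ sum to zero, so $\|A'y\|\le2m\tau$ and $\|y-Py\|=O(\sqrt m\,\tau)$. The same holds for $\tilde y$. Put

$$x=t_0\sqrt{1-2/m}\;Py,\qquad\tilde x=t_0\sqrt{1-2/m}\;P\tilde y .$$

These points have norm $O(m)$. With $v_i=z_i/t_0$, they satisfy

$$v_i'x=y_i+O(m\tau),\qquad v_i'\tilde x=\tilde y_i+O(m\tau).$$

Since $2q-1=(2d+1)/3$, the first two assertions follow from (4), with error $O(m\tau+m\varepsilon)=O(c\delta)$.

Finally, let $w\in D'\Delta$. By Lemma 5(b), $w^*$ is within $\varepsilon$ of $\alpha v_i$ for some $|\alpha|\le1$ and some $i\ne j$. Hence $|w^{*\prime}x|$ and $|w^{*\prime}\tilde x|$ also differ by $O(m\tau+m\varepsilon)=O(c\delta)$. Taking $c$ small completes the proof. $\square$

**Corollary 10** *Let $d$ be as in Theorem 9, let $\Delta=\{u_1,\dots,u_s\}$, and let $\psi$ be a fixed continuous function on $[0,\infty)^s$. Suppose that for every mixture (3) some nonsingular $D$ satisfies*

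$$O_P(x)/R\le\psi\big(|g(x,D'u_1)|,\dots,|g(x,D'u_s)|\big)\le O_P(x)\quad\text{for all }x,$$

*where $R>0$ is a constant. Then $R\ge(2d+1)/3$.*

PROOF OF COROLLARY 10. Apply the left inequality to the point $x$ of Theorem 9 and the right inequality to $\tilde x$. The two arguments of $\psi$ lie in $[0,3]^s$ and differ by at most $\delta$ in each coordinate. Let $\delta\to0$ and use uniform continuity. $\square$

# 6 Relation to MDP and RTRP

The functions MDP and RTRP use the data a second time, through a covariance matrix of the vectors of signed scaled deviations. Corollary 10 therefore does not cover them. However, this second step undoes the projections.

**Remark 11** *Suppose that $\Delta$ spans $\mathbb R^d$ and that the "inner" observations in Algorithm A of Mazumder and Serfling (2011) have a nonsingular covariance matrix $S$. If the algorithm retains exactly the principal components with nonzero eigenvalues, then its reduced vector is an invertible affine image of $x$. Moreover, MDP equals $(x-x_0)'S^{-1}(x-x_0)$ for some $x_0$.*

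PROOF OF REMARK 11. The vector of scaled deviations is $Ux-b$, where $U$ has rows $(D'u_i)^{*\prime}$ and rank $d$. Its covariance matrix over the inner observations is $USU'$, which has the same column space as $U$. The retained components are coordinates in this space, which proves the first assertion. Using Moore–Penrose inverses, $(USU')^+=(U^+)'S^{-1}U^+$ and $U^+U=I_d$. The second assertion follows with $x_0=U^+b$. $\square$

Thus $\Delta$ and $D$ influence MDP only through its center.

# 7 Conclusions and Recommendations

The following conclusions concern the worst-case masking factor over regular distributions, for finite sets $\Delta$ containing a frame.

1. With one standardization, the best possible factor is within $2/3$ of $(2d+1)/3$, and equals it when $d\equiv1\pmod3$. The exact value for the other residues remains open.
2. Extra fixed directions can help at a given distribution, but they do not improve the guarantee. A single frame is as good as $4d$ directions, or any finite number.
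3. When the guarantee matters, effort is better spent on a second standardization. Two well-chosen standardizations of one frame give a factor below $\sqrt{2d}$.
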